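\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{\LARGE\bf A Short Proof of Local Stability for Bearing-only Control\\
of Angle-constrained Circular Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhao, Lin, Peng, Chen and Lee on
bearing-only control of $n\ge3$ agents that form a polygon in the plane. The
theorem states that, if no target angle is $0$ or $\pi$, their control law makes
the angle error locally exponentially stable when its exponent is $a=1$, and
locally finite-time stable when $0<a<1$. We derive one scalar differential
inequality, which bounds the perimeter, the angle error and the distance traveled
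by the agents. No matrix analysis is needed. Convergence without collisions
follows whenever the agents start at distinct points and the initial error is
small compared with the ratio of their minimum distance to the perimeter.
\end{abstract}

\begin{IEEEkeywords}
Angle constraint, bearing-only control, collision avoidance, exponential
stability, finite-time stability.
\end{IEEEkeywords}

\section{Introduction}

When agents can sense directions but not distances, it is natural to prescribe
their formation by angles. Basiri, Bishop and Jensfelt \cite{basiri} solved this
control problem for triangles. Zhao, Lin, Peng, Chen and Lee \cite{zhao} treated
any number of agents on a cycle, each moving along the bisector of its own angle.
For target angles other than $0$ and $\pi$, they proved local exponential or
finite-time stability, according to the value of an exponent $a\in(0,1]$. A
journal version appeared as \cite{zhaoSCL}; our numbering and comparisons refer
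to the arXiv text \cite{zhao}. A proof of this theorem must overcome two
difficulties.

The first difficulty is that the derivative of the natural Lyapunov function is
only a semi-definite form in the feedback signals. In \cite{zhao}, this form is
factored through the incidence matrix of the cycle, and is then estimated by a
spectral lemma for vectors with entries of both signs.

The second difficulty is that the formation may grow, which slows down the
correction of its angles. In \cite{zhao}, the perimeter is shown to satisfy an
integro-differential inequality. This inequality is iterated until a Gamma
integral gives a finite bound, a step that also requires upper estimates of
eigenvalues. Collisions are then excluded by integrating the resulting decay
estimate.

Several related control laws have been analyzed since. The discontinuous case
$a=0$ is studied in \cite{zhaoFT}. That proof retains the factorization and the
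spectral lemma, and bounds the perimeter by working on a finite time interval,
which does not suffice for $a=1$. Other bisector laws are considered in
\cite{chenACC} for triangles and convex polygons, and in \cite{chenRigid}, where
a triangle is treated by linearization and further agents are attached to it.

We prove the theorem of \cite{zhao} for all $n\ge3$ and $a\in(0,1]$, including
non-convex and self-intersecting formations. Let $N$ be the $(a+1)$-norm of the
angle error, $S$ the sum of the absolute values of the feedback signals, and
$\rho$ the perimeter. For small errors, one application of the Cauchy--Schwarz
inequality leads to
\[
  \rho\dot N\le-kS
\]
with a constant $k>0$. The three quantities $\dot\rho$, $N^a$ and the total speed
of the agents are each at most a constant times $S$. Hence the perimeter bound,
the convergence rate and the bound on the distance traveled each take a single
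integration. None of the lemmas of \cite{zhao} is assumed. Beyond calculus, we
use only existence and continuation of solutions of differential equations.

The Lyapunov function, its dissipation identity (in matrix form), the use of the
perimeter, and the observation that the angle sum forces a change of sign all
come from \cite{zhao}. Bounding the length of a trajectory by the decrease of a
suitable function is an idea of {\L}ojasiewicz \cite{loj}, developed for
stability analysis by Bhat and Bernstein \cite{bhatArc}. Lemma~\ref{lem:cycle}
is the standard path argument for discrete Poincar\'e inequalities
\cite{diaconis}, and the integration that gives finite-time convergence is the
one in \cite{bhatFT}. Our contribution is the reduction to the displayed
inequality, and in particular the observation that it controls $\ln\rho$
directly.

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:prelim}
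contains two elementary lemmas. The convergence estimates are proved in
Section~\ref{sec:stability}. Section~\ref{sec:behavior} rules out collisions,
which completes the proof. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $p$-norm, and
$x\times y=x_1y_2-x_2y_1$ for $x,y\in\mathbb{R}^2$. Agent indices are read modulo
$n$, and sums run over $i=1,\dots,n$.

\subsection{Angle-constrained Target Formation}

A \emph{formation} of $n\ge3$ agents is a point $z=(z_1,\dots,z_n)$ of the open
set
\[
  \mathcal Z=\{z\in(\mathbb{R}^2)^n:\ z_{i+1}\ne z_i\text{ for all }i\}.
\]
Its edge lengths, bearings, perimeter and minimum distance are
\[
  \ell_i=\|z_{i+1}-z_i\|,\qquad g_i=\frac{z_{i+1}-z_i}{\ell_i},\qquad
  \rho=\sum_i\ell_i,\qquad d=\min_{i\ne j}\|z_i-z_j\|.
\]
Let $\theta_i\in[0,2\pi)$ be the counterclockwise angle from $-g_{i-1}$ to $g_i$.
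Writing $g_i=(\cos\phi_i,\sin\phi_i)$, we have
\begin{equation}\label{eq:angles}
  \theta_i\equiv\phi_i-\phi_{i-1}+\pi\pmod{2\pi},\qquad
  g_i\times g_{i-1}=\sin\theta_i.
\end{equation}
In particular, $\sum_i\theta_i$ is an integer multiple of $\pi$. The target
angles $\theta_i^*$ are the angles of some formation with $d>0$. As in
\cite{zhao}, they are subject to one condition.

\begin{assumption}\label{ass}
No target angle $\theta_i^*$ equals $0$ or $\pi$.
\end{assumption}

\subsection{Control Law}

Fix $a\in(0,1]$. The control law of \cite{zhao} is
\begin{equation}\label{eq:law}
  \dot z_i=\sigma_i(g_i-g_{i-1}),\qquad
  \sigma_i=\sgn(\varepsilon_i)|\varepsilon_i|^a,\qquad
  \varepsilon_i=\cos\theta_i-\cos\theta_i^*.
\end{equation}
Its right-hand side is continuous on $\mathcal Z$. By Peano's theorem and the
continuation theorem \cite[Ch.~II]{hartman}, every initial formation has a
maximal $C^1$ solution $z:[0,T)\to\mathcal Z$, and $T=\infty$ if this solution
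stays in a compact subset of $\mathcal Z$. Our results hold for every maximal
solution, so uniqueness is not needed. We put
\[
  N=\|\varepsilon\|_{a+1},\qquad S=\sum_i|\sigma_i|,\qquad
  \rho_0=\rho(0),\qquad d_0=d(0).
\]

\section{Preliminary Results}\label{sec:prelim}

The first lemma expresses the fact that the angles of a polygon cannot all be too
large, or all too small.

\begin{lemma}\label{lem:sign}
Under Assumption~\ref{ass}, there are $c,s>0$, depending only on the target
angles, such that in every formation with $\max_i|\varepsilon_i|\le c$ we have
$|\sin\theta_i|\ge s$ for all $i$, and the numbers $\varepsilon_i\sin\theta_i$
are neither all positive nor all negative.
\end{lemma}

\begin{IEEEproof}
Since $|\cos\theta_i^*|<1$, we can choose $c,s>0$ so that, for each $i$,
$|\cos\xi-\cos\theta_i^*|\le c$ implies $|\sin\xi|\ge s$. This gives the first
claim.

Let $\hat\theta_i$ be whichever of $\theta_i^*$ and $2\pi-\theta_i^*$ lies in the
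same interval, $(0,\pi)$ or $(\pi,2\pi)$, as $\theta_i$. By the mean value
theorem,
\[
  \varepsilon_i=\cos\theta_i-\cos\hat\theta_i=(\hat\theta_i-\theta_i)\sin\xi_i
\]
with $\xi_i$ between $\theta_i$ and $\hat\theta_i$. On that interval the sine has
constant sign, so $\varepsilon_i\sin\theta_i$ has the sign of
$\hat\theta_i-\theta_i$. It therefore suffices to show that
$\Delta=\sum_i(\hat\theta_i-\theta_i)$ is zero. The cosine is monotone on the
interval, so $|\sin\xi_i|\ge s$ and hence $|\Delta|\le nc/s$. On the other hand,
$\Delta$ lies in a finite set determined by the target angles, because
$\sum_i\theta_i$ is a multiple of $\pi$ in $[0,2n\pi)$. Decreasing $c$ with $s$
fixed forces $\Delta=0$.
\end{IEEEproof}

\begin{lemma}\label{lem:cycle}
If $u_1,\dots,u_n\in\mathbb{R}$ are neither all positive nor all negative, then
in every formation
\[
  \max_j u_j^2\le\rho\sum_i\frac{(u_i-u_{i+1})^2}{\ell_i}.
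\]
\end{lemma}

\begin{IEEEproof}
Given $j$, choose $m$ with $u_ju_m\le0$. Then
$|u_j|\le|u_j-u_m|\le\sum_i|u_i-u_{i+1}|$. Now apply the Cauchy--Schwarz
inequality, using $\sum_i\ell_i=\rho$.
\end{IEEEproof}

Lemma~\ref{lem:sign} remains true when $c$ is decreased. From now on we fix its
constants, and a constant $k$, so that
\begin{equation}\label{eq:constants}
  k=s^2/n^2,\qquad c\le k/8.
\end{equation}
They depend neither on $a$ nor on the initial formation.

\section{Stability Analysis}\label{sec:stability}

\subsection{Basic Stability Analysis}

Along a solution, choose the directions $\phi_i$ as $C^1$ functions of time, and
put $u_i=\sigma_i\sin\theta_i$. By \eqref{eq:angles} and \eqref{eq:law},
\[
  \ell_i\dot\phi_i=g_i\times(\dot z_{i+1}-\dot z_i)
  =\sigma_{i+1}\,g_i\times g_{i+1}+\sigma_i\,g_i\times g_{i-1}=u_i-u_{i+1},
\]
and $\dot\varepsilon_i=-(\dot\phi_i-\dot\phi_{i-1})\sin\theta_i$. The function
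$V=N^{a+1}/(a+1)=\sum_i|\varepsilon_i|^{a+1}/(a+1)$ is $C^1$, and summation by
parts gives
\begin{equation}\label{eq:dissipation}
  \dot V=\sum_i\sigma_i\dot\varepsilon_i
  =-\sum_iu_i(\dot\phi_i-\dot\phi_{i-1})
  =-\sum_i\frac{(u_i-u_{i+1})^2}{\ell_i}.
\end{equation}
Thus $N$ is nonincreasing. If it reaches zero, the agents remain at rest from
then on.

We also record three bounds in terms of $S$:
\begin{equation}\label{eq:three}
  N^a\le S,\qquad \sum_i\|\dot z_i\|\le2S,\qquad \dot\rho\le4S.
\end{equation}
They follow, in this order, from $N^{a+1}=\sum_i|\varepsilon_i||\sigma_i|\le NS$,
from $\|g_i-g_{i-1}\|\le2$, and from
$\dot\ell_i\le\|\dot z_i\|+\|\dot z_{i+1}\|$.

\subsection{Exponential and Finite-time Stability Analysis}

The following is \cite[Theorem~1]{zhao}, with the neighborhood and the rates
spelled out.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, control law \eqref{eq:law} makes $\varepsilon=0$
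locally exponentially stable for $a=1$ and locally finite-time stable for
$0<a<1$, in the following sense. Let $z:[0,T)\to\mathcal Z$ be a maximal solution
with $N(0)\le c$, and put $\lambda=k/(2\rho_0)$.
\begin{enumerate}
\item[(i)] For all $t\in[0,T)$,
\begin{align*}
  N(t)&\le N(0)e^{-\lambda t} &&\text{if }a=1,\\
  N(t)^{1-a}&\le\max\{0,\ N(0)^{1-a}-(1-a)\lambda t\} &&\text{if }0<a<1.
\end{align*}
\item[(ii)] We have $T=\infty$, and no two agents ever collide, provided that
\begin{equation}\label{eq:small}
  d_0>0\quad\text{and}\quad N(0)\le c\,d_0/\rho_0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Since the motion stops when $N=0$, it suffices to consider the initial time
interval on which $N>0$. There $N$ is $C^1$, and
$\max_i|\varepsilon_i|\le N\le c$. Each $u_i$ has the sign of
$\varepsilon_i\sin\theta_i$, so by Lemma~\ref{lem:sign} the $u_i$ satisfy the
hypothesis of Lemma~\ref{lem:cycle}. Moreover $\max_j|u_j|\ge sS/n$. Hence
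\eqref{eq:dissipation} and \eqref{eq:three} give
\[
  \rho N^a\dot N=\rho\dot V\le-\max_ju_j^2\le-kS^2\le-kSN^a,
\]
that is,
\begin{equation}\label{eq:key}
  \rho\dot N\le-kS.
\end{equation}
Because $\dot\rho\le4S$, inequality \eqref{eq:key} shows that $\ln\rho+4N/k$ is
nonincreasing. Therefore $\rho\le\rho_0e^{4c/k}\le2\rho_0$ by
\eqref{eq:constants}, and \eqref{eq:key} yields
\begin{equation}\label{eq:decay}
  \dot N\le-\lambda S\le-\lambda N^a.
\end{equation}
If $a=1$, the derivative of $\ln N$ is thus at most $-\lambda$. If $a<1$, the
derivative of $N^{1-a}$ is at most $-(1-a)\lambda$. Integration proves (i).
Part (ii) is deduced from \eqref{eq:decay} in Theorem~\ref{thm:motion} below.
\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:small} implies $N(0)\le c$, because $d_0\le\rho_0$. By
continuity, it holds throughout a neighborhood of any formation with distinct
agents and $\varepsilon=0$. If that neighborhood is bounded, then $\lambda$ has a
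positive lower bound on it. So the estimates in (i) are uniform near each target
formation, as local exponential and finite-time stability require.
\end{remark}

\section{Formation Behaviors in the Plane}\label{sec:behavior}

It remains to show that the agents do not move far enough to collide. The next
result contains Theorem~\ref{thm:main}(ii), and also the displacement bound of
\cite[Theorem~2]{zhao}.

\begin{theorem}\label{thm:motion}
Under Assumption~\ref{ass}, every maximal solution with $N(0)\le c$ satisfies
\begin{equation}\label{eq:length}
  \sum_i\|z_i(t)-z_i(0)\|\le\int_0^t\sum_i\|\dot z_i\|\,\mathrm{d}\tau
  \le\frac{4\rho_0}{k}\,\|\varepsilon(0)\|_{a+1},\qquad t\in[0,T).
\end{equation}
If \eqref{eq:small} holds, then $T=\infty$, $d(t)\ge d_0/2$ for all $t$, and
$z(t)$ converges to a formation with $\varepsilon=0$.
\end{theorem}

\begin{IEEEproof}
While $N>0$, \eqref{eq:three} and \eqref{eq:decay} give
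$\sum_i\|\dot z_i\|\le2S\le-2\dot N/\lambda$, and afterwards the agents are at
rest. Integration gives \eqref{eq:length}.

Under \eqref{eq:small}, the right-hand side of \eqref{eq:length} is at most
$4cd_0/k\le d_0/2$. Hence $z(t)$ is bounded, and $d(t)\ge d_0/2$ by the triangle
inequality. The solution stays in a compact subset of $\mathcal Z$, so
$T=\infty$. Having finite length, it converges, and $\varepsilon=0$ at the limit
by Theorem~\ref{thm:main}(i).
\end{IEEEproof}

\begin{remark}
The error $\varepsilon_i$ does not distinguish $\theta_i^*$ from
$2\pi-\theta_i^*$, and both theorems cover all such branches. By
Lemma~\ref{lem:sign}, $\sin\theta_i$ keeps its sign along the motion. Thus, under
\eqref{eq:small}, $\theta_i(t)\to\theta_i^*$ whenever $\theta_i(0)$ and
$\theta_i^*$ lie on the same side of $\pi$.
\end{remark}

\begin{remark}
In general, no threshold depending only on the target angles can exclude
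collisions. Take the target angles of the hexagon
\[
  (0,0),\quad(1,-1),\quad(1,2),\quad(0,1),\quad(-1,2),\quad(-1,-1).
\]
Lowering agents $3,4,5$ by one unit preserves all bearings and puts agent $4$ on
agent $1$. Now move agent $2$ to $(1,-1+h)$ with $h>0$ small. Then
$\varepsilon_1\ne0=\varepsilon_4$, so $\dot z_1\ne0=\dot z_4$. Following a
solution through this point of $\mathcal Z$ backward for a short time gives an
initial formation, with distinct agents and arbitrarily small error, from which a
collision occurs.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For target angles other than $0$ and $\pi$, local exponential stability, local
finite-time stability and local collision avoidance under the control law of
\cite{zhao} all follow from the inequality $\rho\dot N\le-kS$. The argument
requires a small initial error and makes no claim about global convergence.

\begin{thebibliography}{11}

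\bibitem{basiri}
M.~Basiri, A.~N. Bishop, and P.~Jensfelt, ``Distributed control of triangular
formations with angle-only constraints,'' \emph{Systems \& Control Letters},
vol.~59, pp.~147--154, 2010.

\bibitem{zhao}
S.~Zhao, F.~Lin, K.~Peng, B.~M. Chen, and T.~H. Lee, ``Distributed control of
angle-constrained circular formations using bearing-only measurements,''
arXiv:1210.7410, 2012.

\bibitem{zhaoSCL}
S.~Zhao, F.~Lin, K.~Peng, B.~M. Chen, and T.~H. Lee, ``Distributed control of
angle-constrained cyclic formations using bearing-only measurements,''
\emph{Systems \& Control Letters}, vol.~63, pp.~12--24, 2014.

\bibitem{zhaoFT}
S.~Zhao, F.~Lin, K.~Peng, B.~M. Chen, and T.~H. Lee, ``Finite-time stabilization
of circular formations using bearing-only measurements,'' arXiv:1303.2409, 2013.

\bibitem{chenACC}
L.~Chen, M.~Cao, C.~Li, X.~Cheng, and Y.~Kapitanyuk, ``Multi-agent formation
control using angle measurements,'' in \emph{Proc. American Control Conference},
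2019.

\bibitem{chenRigid}
L.~Chen, M.~Cao, and C.~Li, ``Angle rigidity and its usage to stabilize planar
formations,'' arXiv:1908.01542, 2019.

\bibitem{loj}
S.~{\L}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction
analytique,'' in \emph{Seminari di Geometria 1982--1983}, Universit\`a di
Bologna, 1984, pp.~115--117.

\bibitem{bhatArc}
S.~P. Bhat and D.~S. Bernstein, ``Arc-length-based Lyapunov tests for convergence
and stability with applications to systems having a continuum of equilibria,''
\emph{Mathematics of Control, Signals, and Systems}, vol.~22, pp.~155--184, 2010.

\bibitem{diaconis}
P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov
chains,'' \emph{Annals of Applied Probability}, vol.~1, pp.~36--61, 1991.

\bibitem{bhatFT}
S.~P. Bhat and D.~S. Bernstein, ``Finite-time stability of continuous autonomous
systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~38,
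pp.~751--766, 2000.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd ed. Philadelphia: SIAM,
2002.

\end{thebibliography}

\end{document}
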